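\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\spec}{\operatorname{spec}}

\title{\bf Leaving and Returning: A Short Proof of Structural Consistency for Covariance Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unobserved nodes distort the dependencies measured on the visible part of a network. Santos, Santos, Rodrigues and Moura proved that, for a graph Mat\'ern field, a power of the observed covariance still separates connected from disconnected pairs if the coupling to the latent nodes is weak. We give an elementary proof of their theorem. It rests on the fact that a walk which leaves the observed set and returns must cross its boundary twice. The argument needs only the binomial series and the triangle inequality, and it gives an explicit threshold for every exponent $\alpha\neq0$. For $\alpha>0$, this threshold exceeds the original ones by a factor of at least $q^{\alpha/2}$, where $q$ is the condition number of the interaction operator. We also recover the original criteria that are stated in terms of the covariance.
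\end{abstract}

\section{Introduction}

Measurements of a networked system usually cover only some of its nodes. Two observed nodes may then appear to interact merely because a path through hidden nodes joins them. An estimator of the interaction graph is useful only if these indirect effects stay smaller than the direct ones.

Santos, Santos, Rodrigues and Moura~\cite{SSRM} gave such a guarantee for Mat\'ern fields on graphs, as the basis of a method for detecting seizures and customer churn. Their proof writes the estimator as an integral of resolvents, along a half-line in one range of exponents and along a complex contour in general. In each case it bounds the integrand through a Schur complement and a Neumann series, subject to a stability condition. Two further lemmas transfer the result from the covariance to the graph.

We make the comparison before taking the root of the covariance. The observed covariance differs from the one obtained by deleting the latent rows and columns of the interaction operator only through walks that visit latent nodes. These walks are easy to count. Taking the root afterwards costs only a Lipschitz constant.

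This note offers the following.
\begin{itemize}
\item \textbf{An Elementary Proof.} The theorem follows from one lemma on power series, applied twice. Its proof needs no integral representation, Schur complement or stability condition.
\item \textbf{Full Strength.} Our threshold is at least as large as each threshold in~\cite{SSRM}. It is also explicit for $\alpha<0$, where~\cite{SSRM} gives conditions only on the covariance. We recover those conditions too.
\end{itemize}

\section{Related work}

\subsection{Network Recovery with Latent Nodes}

Mat\'ern fields on graphs were developed in~\cite{Borovitskiy}. In Gaussian graphical models, which correspond to $\alpha=1$, latent variables alter the precision matrix by a Schur complement term. This is the starting point of the sparse plus low-rank method of~\cite{CPW}. For general $\alpha$, the consistency theorem and the only earlier proof we know are in~\cite{SSRM}. We keep that paper's reduction to a norm bound on the commutation error. Its Lemmas~2 and~3 bound the \emph{cross-block} of a matrix power and sum the bounds over a binomial series. They are the closest antecedent of our argument, which applies the same kind of summation to the \emph{observed block}. We invoke none of its lemmas.

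\subsection{Walk Expansions and Matrix Functions}

Our tools are classical. Covariances are expanded as sums over walks in~\cite{MJW}, and splitting a path at a first entrance and a last exit is standard for Markov chains~\cite{Chung}. Bounding a matrix power series term by term is also standard; see~\cite[Chapter~X]{Bhatia} and~\cite{BV} for first- and second-order perturbation bounds for matrix functions. Laptev and Safarov~\cite{LS} bound the trace of the difference between the compression of $f(X)$ and $f$ of the compression, using $\frac12\|f''\|_\infty$ and the squared Hilbert--Schmidt norm of the cross-block. Inequality~\eqref{eq:second} below is an elementary spectral-norm counterpart for power series. Our contribution is the observation that it suffices for the theorem.

\section{Problem formulation}

Let $A\in\mathbb R^{N\times N}$ be symmetric with nonnegative entries, let $D={\sf diag}(A\mathbf 1)$ and $L=D-A$, and fix $\kappa,\sigma>0$ and $\alpha\ne0$. The graph Mat\'ern field is
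\begin{equation}\label{eq:model}
\mathbf y=\cL^{-\alpha/2}\mathbf x,\qquad \cL:=\kappa^2D+L,\qquad \mathbf x\sim\mathcal N(0,\sigma^2I).
\end{equation}
We assume only that $\cL$ is positive definite. This follows from the hypothesis of~\cite{SSRM} that the spectral radius $\rho:=\rho(I-\cL)$ is less than one. Throughout,
\[
\beta:=1/\alpha,\qquad b:=\lambda_{\max}(\cL),\qquad q:=\lambda_{\max}(\cL)/\lambda_{\min}(\cL).
\]

\paragraph{Recovery under full observability.}
The covariance of $\mathbf y$ is $C=\sigma^2\cL^{-\alpha}$. Hence $C^{-\beta}=\sigma^{-2\beta}\cL$, whose off-diagonal entries $-\sigma^{-2\beta}A_{ij}$ reveal the graph.

\section{Structural Consistency under Partial Observability}

Let $\cS$ be the set of observed nodes and $\cS'$ its complement. Only the principal submatrix $C_\cS$ is available. Using it in place of $C$ incurs the commutation error
\[
\Delta:=(C_\cS)^{-\beta}-[C^{-\beta}]_\cS=(C_\cS)^{-\beta}-\sigma^{-2\beta}\cL_\cS .
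\]
Let $a_{\min}$ be the least positive off-diagonal entry of $A_\cS$. If there is none, there is nothing to separate.

Following~\cite{SSRM}, we call $(C_\cS)^{-\beta}$ \emph{structurally consistent} if its off-diagonal entries rank every disconnected pair strictly below every connected pair. Since $\cL_{ij}=-A_{ij}$, the entries must be ranked after a change of sign or in absolute value, even when all nodes are observed. This convention is implicit in~\cite{SSRM}, and our results hold for both rankings.

\begin{theorem}[Structural consistency for every exponent]\label{thm:main}
In the model~\eqref{eq:model}, with $\cL\succ0$ and $\alpha\neq0$, the spectral norm of the commutation error satisfies
\begin{equation}\label{eq:main}
\sigma^{2\beta}\|\Delta\|\le K\,\|A_{\cS\cS'}\|^2,
\qquad
K:=\frac{1+|\alpha|}{2b}\times
\begin{cases}
q^{\alpha+2},&\alpha>0,\\
q^{2|\alpha|+3},&\alpha<0.
\end{cases}
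\end{equation}
Consequently, $(C_\cS)^{-1/\alpha}$ is structurally consistent whenever
\[
\|A_{\cS\cS'}\|\le g(\cL,\alpha):=\sqrt{\frac{a_{\min}}{4K}}.
\]
\end{theorem}

Theorem~1 of~\cite{SSRM} has three regimes. For $\alpha>1$ and for $\alpha>0$, its Theorems~2 and~4 give thresholds on $\|A_{\cS\cS'}\|$. For general $\alpha\ne0$, its Theorem~3 and Corollary~1 give criteria on $\|C_{\cS\cS'}\|$. None of these is lost.

\begin{corollary}[The original conditions]\label{cor:old}
\textup{(i)} The thresholds in Theorems~2 and~4 of~\cite{SSRM} are at most $q^{-\alpha/2}g(\cL,\alpha)\le g(\cL,\alpha)$.
\textup{(ii)} For every $\alpha\ne0$, the criteria in Theorem~3 and Corollary~1 of~\cite{SSRM} imply that $(C_\cS)^{-1/\alpha}$ is structurally consistent.
\end{corollary}

Theorem~\ref{thm:main} is proved in Appendices~\ref{app:prelim} and~\ref{app:proof}. Appendix~\ref{app:old} restates the original conditions and proves Corollary~\ref{cor:old}. It plays no part in the proof of the theorem.

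\textbf{Remark.} The proof passes through the matrix $\sigma^2(\cL_\cS)^{-\alpha}$, whose $(-\beta)$th power is exactly the target $\sigma^{-2\beta}\cL_\cS$. Comparing $C_\cS$ directly with this matrix avoids estimating $\|C_{\cS\cS'}\|$ and squaring the estimate. This accounts for the larger threshold.

\section{Concluding Remarks}

Latent nodes perturb the estimator to second order because every detour through them uses the cross-block once to leave and once to return. The proof of~\eqref{eq:main} uses neither the Laplacian form of $\cL$ nor Gaussianity. The bound therefore holds whenever the covariance is a nonzero power of a positive definite interaction operator. As in~\cite{SSRM}, the results concern the population covariance, and we do not treat sampling error.

\appendix

\section{Preliminary Formalism}\label{app:prelim}

\subsection{Notation}

The blocks of a matrix $X$ are written $X_\cS$, $X_{\cS\cS'}$, $X_{\cS'\cS}$ and $X_{\cS'}$, and $\|X\|$ is its spectral norm. Every block and every entry of $X$ has norm at most $\|X\|$. If $X$ is symmetric, Rayleigh quotients show that any interval containing $\spec(X)$ also contains $\spec(X_\cS)$.

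A \emph{majorant at $c$} of $f(x)=\sum_{k\ge0}f_k(x-c)^k$ is a power series $F(t)=\sum_{k\ge0}F_kt^k$ with $|f_k|\le F_k$ for all $k$.

\subsection{Auxiliary Bounds}

\paragraph{Separation of entries.}
For distinct $i,j\in\cS$, the $(i,j)$ entry of $-\sigma^{2\beta}(C_\cS)^{-\beta}$ is $A_{ij}-\sigma^{2\beta}\Delta_{ij}$. Suppose that
\begin{equation}\label{eq:sep}
\sigma^{2\beta}\|\Delta\|\le a_{\min}/4 .
\end{equation}
Then this entry is at least $3a_{\min}/4$ for a connected pair, and at most $a_{\min}/4$ in absolute value for a disconnected pair. So~\eqref{eq:sep} implies structural consistency, for both rankings.

\begin{lemma}[Power series and principal submatrices]\label{lem:series}
Let $F$ be a majorant of $f$ at $c$ with radius of convergence greater than $r\ge0$. Let $X,Y$ be symmetric matrices of the same size with spectra in $[c-r,c+r]$. Then
\begin{align}
\|f(X)-f(Y)\|&\le F'(r)\,\|X-Y\|,\label{eq:first}\\
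\big\|[f(X)]_\cS-f(X_\cS)\big\|&\le\tfrac12F''(r)\,\|X_{\cS\cS'}\|^2.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
After subtracting $cI$, we may assume $c=0$, so that $\|X\|,\|Y\|\le r$. With all indices nonnegative,
\begin{align}
X^k-Y^k&=\sum_{i+j=k-1}X^i(X-Y)Y^j,\label{eq:tele}\\
[X^k]_\cS-(X_\cS)^k&=\sum_{i+j+l=k-2}(X_\cS)^i\,X_{\cS\cS'}\,[X^j]_{\cS'}\,X_{\cS'\cS}\,(X_\cS)^l.\label{eq:walk}
\end{align}
The first sum telescopes. For the second, write each entry of $[X^k]_\cS$ as a sum of products $X_{p_0p_1}\cdots X_{p_{k-1}p_k}$ over walks $p_0,\dots,p_k$ with both ends in $\cS$. The walks that stay in $\cS$ give $(X_\cS)^k$. Every other walk splits uniquely into $i$ steps within $\cS$, a first step into $\cS'$, then $j$ unrestricted steps ending at its last visit to $\cS'$, a step back into $\cS$, and $l$ steps within $\cS$. This proves~\eqref{eq:walk}.

The sum~\eqref{eq:tele} has $k$ terms, each of norm at most $r^{k-1}\|X-Y\|$. The sum~\eqref{eq:walk} has $k(k-1)/2$ terms, each of norm at most $r^{k-2}\|X_{\cS\cS'}\|^2$. Multiply these bounds by $F_k\ge|f_k|$ and sum over $k$.
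\end{proof}

\paragraph{Real powers.}
For $f(x)=x^{-\gamma}$ and spectra in $[u,v]\subset(0,\infty)$, take $c=v$ and $r=v-u$. The binomial series has coefficients
\[
f_k=(-1)^k\,\frac{\gamma(\gamma+1)\cdots(\gamma+k-1)}{k!}\,v^{-\gamma-k}.
\]
Since $|\gamma+j|\le|\gamma|+j$, a majorant is $F(t)=v^{|\gamma|-\gamma}(v-t)^{-|\gamma|}$, which converges for $|t|<v$. Thus Lemma~\ref{lem:series} applies with
\begin{equation}\label{eq:const}
F'(r)=|\gamma|\,\frac{v^{|\gamma|-\gamma}}{u^{|\gamma|+1}},
\qquad
F''(r)=|\gamma|(|\gamma|+1)\,\frac{v^{|\gamma|-\gamma}}{u^{|\gamma|+2}}.
\end{equation}

\section{Structural Consistency for Fractional Fields}

\subsection{Proof of Theorem~\ref{thm:main}: All Exponents $\alpha\ne0$}\label{app:proof}

\begin{proof}
Note that $\|A_{\cS\cS'}\|=\|\cL_{\cS\cS'}\|$. Both sides of~\eqref{eq:main} are independent of $\sigma$ and homogeneous of degree one in $\cL$. We may therefore take $\sigma=b=1$, so that $\spec(\cL)\subset[1/q,1]$.

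Put $Y:=(\cL_\cS)^{-\alpha}$. Apply~\eqref{eq:second} to $X=\cL$, using~\eqref{eq:const} with $\gamma=\alpha$ and $[u,v]=[1/q,1]$:
\[
\|C_\cS-Y\|\le\tfrac12|\alpha|(|\alpha|+1)\,q^{|\alpha|+2}\,\|A_{\cS\cS'}\|^2 .
\]
The spectra of $C_\cS$ and $Y$ lie in $[1,q^\alpha]$ if $\alpha>0$, and in $[q^{\alpha},1]$ if $\alpha<0$. Apply~\eqref{eq:first} on this interval, using~\eqref{eq:const} with $\gamma=\beta$. Since $Y^{-\beta}=\cL_\cS$,
\[
\|\Delta\|=\big\|(C_\cS)^{-\beta}-Y^{-\beta}\big\|
\le\frac{\|C_\cS-Y\|}{|\alpha|}\times
\begin{cases}
1,&\alpha>0,\\
q^{|\alpha|+1},&\alpha<0.
\end{cases}
\]
The two estimates together give~\eqref{eq:main}. If $\|A_{\cS\cS'}\|\le g(\cL,\alpha)$, then~\eqref{eq:main} gives~\eqref{eq:sep}, and structural consistency follows.
\end{proof}

\textbf{Example.} \emph{Join one observed node to one latent node by an edge of weight $w\in(0,1)$, and take $\kappa^2=1/w-1$ and $\sigma=1$. Then $C_\cS=\frac12\big((1-w)^{-\alpha}+(1+w)^{-\alpha}\big)$, so $\Delta=-\frac{1+\alpha}{2}w^2+O(w^4)$. For $\alpha>0$ we have $K\to\frac{1+\alpha}{2}$ as $w\to0$, so~\eqref{eq:main} is asymptotically an equality.}

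\subsection{Proof of Corollary~\ref{cor:old}: The Original Conditions}\label{app:old}

Here we assume $\rho<1$, as in~\cite{SSRM}. For $\alpha>0$, the inequality $1-\rho\le\lambda_{\min}(\cL)=b/q$ gives
\[
H:=\frac{1+\alpha}{2}\,\frac{b^{2\alpha+1}}{(1-\rho)^{2\alpha+2}}\;\ge\;q^{\alpha}K .
\]
For part (i), it is thus enough to show that both thresholds are at most $\sqrt{a_{\min}/(4H)}$.

\paragraph{The threshold for $\alpha>1$.}
Theorem~2 of~\cite{SSRM} uses the threshold $s\sqrt{a_{\min}/(4s^2H_0+a_{\min})}$, where $s>0$ is a stability parameter and
\[
H_0=\frac{\sin(\pi\beta)}{\pi}\,
\frac{\Gamma(1-\beta)\Gamma(2+\beta)\,b^{2\alpha+1}}{2\beta^2(1-\rho)^{2\alpha+2}} .
\]
By Euler's reflection formula, $\Gamma(1-\beta)\Gamma(2+\beta)=\beta(1+\beta)\pi/\sin(\pi\beta)$, so $H_0=H$. Dropping $a_{\min}$ from the denominator of the threshold gives the claim.

\paragraph{The threshold for $\alpha>0$.}
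Let $\spec(C)\subset[m,M]$ and $0<\varepsilon<m$.\footnote{For $\alpha>0$, the explicit values of $m$ and $M$ printed before Theorem~4 of~\cite{SSRM} must be interchanged for this inclusion to hold. Our comparison covers every enclosing interval.} Put
\[
c=\frac{M+m}{2},\quad r=\frac{M-m}{2},\quad R=r+\varepsilon,\quad
Z=\max_{|z-c|=R}|z^{-\beta}|,\quad K_\varepsilon=\frac{RZ}{\varepsilon^3}.
\]
With $\Lambda=\sigma^2\alpha(1-\rho)^{-\alpha-1}$, Theorem~4 of~\cite{SSRM} uses the threshold
\[
\frac{\varepsilon}{\Lambda}\sqrt{\frac{a_{\min}}{4\varepsilon^2\sigma^{2\beta}K_\varepsilon+a_{\min}}}
\;\le\;\sqrt{\frac{a_{\min}}{4\sigma^{2\beta}K_\varepsilon\Lambda^2}} .
\]
By Cauchy's coefficient estimates, for either sign of $\beta$, the function $f(x)=x^{-\beta}$ has at $c$ the majorant
\begin{equation}\label{eq:cauchy}
F(t)=\frac{RZ}{R-t},\qquad\text{for which}\qquad \tfrac12F''(r)=K_\varepsilon .
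\end{equation}
Since $|m-c|=r$, it follows that $K_\varepsilon\ge\frac12f''(m)=\frac12\beta(\beta+1)m^{-\beta-2}$. As $m\le\lambda_{\min}(C)=\sigma^2b^{-\alpha}$, we obtain $\sigma^{2\beta}K_\varepsilon\Lambda^2\ge H$. This proves~(i).

\paragraph{The covariance criteria for $\alpha\neq0$.}
Apply~\eqref{eq:second} to $X=C$ with the majorant~\eqref{eq:cauchy}. For every $\alpha\ne0$, this gives
\[
\|\Delta\|\le K_\varepsilon\|C_{\cS\cS'}\|^2 .
\]
Together with~\eqref{eq:sep}, this is the explicit circular criterion of~\cite[Corollary~1]{SSRM}, with its stability factor removed.

It remains to treat the criterion for an arbitrary contour. Let $\Gamma$ be a positively oriented simple closed contour enclosing $\spec(C)$, with $z^{-\beta}$ analytic on and inside it. Suppose that the distances $d(z)$ and $d'(z)$ from $z$ to $\spec(C_\cS)$ and $\spec(C_{\cS'})$ are positive on $\Gamma$, and put $\theta(z)=\|C_{\cS\cS'}\|^2/(d(z)d'(z))$. The hypothesis of~\cite[Theorem~3]{SSRM} is
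\begin{equation}\label{eq:contour}
\Theta:=\sup_\Gamma\theta<1,
\qquad
\frac1{2\pi}\oint_\Gamma\frac{|z^{-\beta}|\,\theta(z)}{(1-\Theta)\,d(z)}\,|dz|<\frac{a_{\min}}{4\sigma^{2\beta}} .
\end{equation}
This hypothesis is itself a contour integral, so here we follow~\cite{SSRM} in using Cauchy's formula and a geometric series. Counting crossings replaces the Schur complement.

Write $C=C_0+E$, where $C_0$ is the block-diagonal part, and let $G=(zI-C_0)^{-1}$ for $z\in\Gamma$. The matrix $(GE)^2$ is block diagonal, with norm at most $\theta(z)<1$. Hence
\[
(zI-C_0-tE)^{-1}=\sum_{k\ge0}t^k(GE)^kG,\qquad 0\le t\le1 .
\]
In particular, no eigenvalue of $C_0+tE$ meets $\Gamma$ as $t$ goes from $1$ to $0$, so $\Gamma$ also encloses $\spec(C_\cS)$. The $k$th term crosses between $\cS$ and $\cS'$ exactly $k$ times. Its $\cS$-block therefore vanishes for odd $k$, and has norm at most $\theta(z)^{k/2}/d(z)$ for even $k$. Taking $t=1$,
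\[
\big\|[(zI-C)^{-1}]_\cS-(zI-C_\cS)^{-1}\big\|\le\frac{\theta(z)}{(1-\Theta)\,d(z)} .
\]
Apply Cauchy's formula $X^{-\beta}=\frac1{2\pi i}\oint_\Gamma z^{-\beta}(zI-X)^{-1}dz$ to $X=C$ and $X=C_\cS$. It shows that~\eqref{eq:contour} implies~\eqref{eq:sep}, which proves~(ii). \qed

\small
\begin{thebibliography}{9}

\bibitem{SSRM}
A.~Santos, T.~Santos, C.~Rodrigues, and J.~M.~F. Moura, ``The powers of precision: Structure-informed detection in complex systems -- From customer churn to seizure onset,'' arXiv:2601.21170, 2026.

\bibitem{Borovitskiy}
V.~Borovitskiy, I.~Azangulov, A.~Terenin, P.~Mostowsky, M.~P. Deisenroth, and N.~Durrande, ``Mat\'ern Gaussian processes on graphs,'' in \emph{Proc. AISTATS}, 2021.

\bibitem{CPW}
V.~Chandrasekaran, P.~A. Parrilo, and A.~S. Willsky, ``Latent variable graphical model selection via convex optimization,'' \emph{Ann. Statist.}, vol.~40, pp.~1935--1967, 2012.

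\bibitem{MJW}
D.~M. Malioutov, J.~K. Johnson, and A.~S. Willsky, ``Walk-sums and belief propagation in Gaussian graphical models,'' \emph{J. Mach. Learn. Res.}, vol.~7, pp.~2031--2064, 2006.

\bibitem{Chung}
K.~L. Chung, \emph{Markov Chains with Stationary Transition Probabilities}, 2nd~ed. Springer, 1967.

\bibitem{Bhatia}
R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{BV}
V.~Bist and H.~L. Vasudeva, ``Second order perturbation bounds,'' \emph{Publ. RIMS, Kyoto Univ.}, vol.~33, pp.~59--71, 1997.

\bibitem{LS}
A.~Laptev and Yu.~Safarov, ``Szeg\H{o} type limit theorems,'' \emph{J. Funct. Anal.}, vol.~138, pp.~544--559, 1996.

\end{thebibliography}

\end{document}
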